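# Sample-Optimal Universal Quantum Emulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum emulator receives copies of unknown states and of their images under an unknown unitary. It must then apply that unitary to a new state in the $d$-dimensional span of the samples. For pure samples, Marvian and Lloyd achieved error $\epsilon$ with $\widetilde O\big(d^2/((1-\lambda_\perp)^2\epsilon)\big)$ copies, where $1-\lambda_\perp$ is a spectral gap of the sample set. We give an emulator that uses $O\big(d/((1-\lambda_\perp)\epsilon)\big)$ copies, plus a term independent of $\epsilon$, and prove a matching lower bound for every $d$ and every value of the gap. We also determine the small-$\epsilon$ cost of each individual set of pure samples, up to a universal constant factor, in terms of its inverse quantum Fisher information. The algorithm extends to sample sets that contain no pure or nearly pure state. Its sample complexity does not depend on the ambient dimension $D$, and its gate count is linear in $\log D$.

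## I. Introduction

A unitary can be specified by examples: states $\rho_k$ together with their images $U\rho_kU^\dagger$. When the examples are available only as physical copies, each use of the unitary has a price in copies. This paper determines that price for pure examples.

The problem was introduced by Marvian and Lloyd [1]. Suppose the sample inputs are pure and span a $d$-dimensional subspace of $\mathbb C^D$. Their main result is an emulator with error $\epsilon$ that uses

$$\widetilde O\Big(\frac{d^2}{(1-\lambda_\perp)^2\,\epsilon}\Big)\tag{1}$$

copies, where $1-\lambda_\perp\le 1/(d-1)$ is the gap of an erasing process driven by the samples. Their proof gives the sharper bound $O\big(\log^2(d/\epsilon)/((1-\lambda_\perp)^2\epsilon)\big)$, which to our knowledge has not been improved. They also extend the algorithm to mixed samples, provided one sample is close to pure.

We show that

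$$O\Big(\frac{d}{1-\lambda_\perp}\Big[\frac1\epsilon+\log^4\frac{2}{1-\lambda_\perp}\Big]\Big)\tag{2}$$

copies suffice, and that the first term cannot be improved (Corollary 7). This follows from a finer result. We associate a number $\kappa$ with the inverse Fisher information of the samples. The cost of every set of pure samples is then $\Theta(\kappa/\epsilon)$ for small $\epsilon$, with universal constants (Theorems 5 and 6). For a state 2-design, the sharper bound from [1] is at least of order $d^4/\epsilon$, while the true cost is $\Theta(d^2/\epsilon)$. The upper bound, with a different lower-order term, holds for every set of mixed samples that determines $U$ (Theorem 8).

Several related results concern different tasks. Wada et al. [2] reduce the number of copies per circuit in the emulator by virtual density matrix exponentiation. That method yields expectation values through classical post-processing and does not produce the output state. In storage and retrieval [3, 4], the user chooses the probes on which the unknown operation acts, whereas here the probes are given and unknown. Favre, Angrisani and Holmes [5] use moments of a training ensemble to compare training and test risks. They do not determine the number of copies needed to implement the unitary.

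The working principle of our algorithm is to estimate only what happens inside the two subspaces. The position of the output subspace in $\mathbb C^D$ is never measured. It is stored in a quantum register and used once, to return the answer to that subspace. This step turns out to be exact. What remains is an estimation problem in dimension $d$, which we solve after finding a weighted family of effectively $\widetilde O(d)$ informative labels.

## II. Preliminaries

### A. The task

The sample inputs are $\rho_1,\dots,\rho_K$, and their supports span a subspace $\mathcal H_{\rm in}\subseteq\mathbb C^D$ of dimension $d\ge2$. The sample outputs are $U\rho_kU^\dagger$, and $\mathcal H_{\rm out}=U\mathcal H_{\rm in}$. For pure samples we write $\rho_k=|\phi_k\rangle\langle\phi_k|$.

An emulator requests at most $N$ sample states by their labels. A request may depend on measurements of earlier samples. The emulator then receives one new state supported on $\mathcal H_{\rm in}$. Its *error* is half the diamond distance, on $\mathcal H_{\rm in}$, between the channel it implements and $U(\cdot)U^\dagger$. Throughout, $0<\epsilon\le1/4$.

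**Notation:** $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms. The letter $C$ denotes sufficiently large universal constants. A *standard Gaussian* vector or matrix has independent, circularly symmetric complex Gaussian entries of variance one.

### B. A quantitative condition for emulation

For $\tau=\sum_it_i|i\rangle\langle i|\ge0$ and Hermitian $X$ on $\mathcal H_{\rm in}$, let

$$f_\tau(X)=\sum_{t_i+t_j>0}\frac{(t_i-t_j)^2}{2(t_i+t_j)}|X_{ij}|^2\ \le\ \mathrm{Tr}(\tau X^2).$$

For a state this is one quarter of the quantum Fisher information, and for a pure state it is the variance of $X$. It is unchanged when a multiple of $I$ is added to $X$. Direct minimization gives

$$f_{vv^\dagger}(X)=\min_{z\in\mathbb R}\|(X-z)v\|^2,\qquad f_\tau(X)=\min_{Z=Z^\dagger}\|X\sqrt\tau-\sqrt\tau Z\|_2^2 .\tag{3}$$

For a probability distribution $p$ on the labels, put

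$$F_p=\sum_kp_kf_{\rho_k},\qquad \bar\rho=\sum_kp_k\rho_k .$$

Let $F$ be a positive definite quadratic form on traceless Hermitian matrices, and let $\{H_a\}$ be an $F$-orthonormal basis. Define

$$\gamma(F)=\min_{\mathrm{Tr}X=0}\frac{F(X)}{\|X\|_2^2},\qquad \kappa(F)=\Big\|\sum_aH_a^2\Big\|_\infty .\tag{4}$$

For a singular form set $\gamma(F)=0$ and $\kappa(F)=\infty$. Since $f_\rho(X)=0$ exactly when $[X,\rho]=0$, a distribution of full support has $\gamma(F_p)>0$ exactly when the samples generate the full matrix algebra. By [1, Proposition 1], this is the condition for emulation to be possible at all.

In a fixed Hilbert–Schmidt orthonormal basis $\{T_a\}$, we have $\sum_aH_a^2=\sum_{ab}(F^{-1})_{ab}T_aT_b$. Hence $F'\ge cF$ implies $\kappa(F')\le\kappa(F)/c$. Using $\sum_aT_a^2=(d-1/d)I$ for the upper bound and the trace for the lower bound,

$$\frac1{d\,\gamma(F)}\le\kappa(F)\le\frac d{\gamma(F)} .\tag{5}$$

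Evaluating $F_p$ on a rank-one eigenprojector of $\bar\rho$ gives

$$\bar\rho\ge\tfrac12\gamma(F_p)I,\qquad\text{and so}\qquad\gamma(F_p)\le 2/d .\tag{6}$$

Our algorithm is given $d$, $p$, and bounds $0<\gamma\le\gamma(F_p)$ and $\kappa\ge\kappa(F_p)$. By (5) we may assume $1/(d\gamma)\le\kappa\le d/\gamma$. In particular, $\kappa=d/\gamma$ is always a valid choice.

### C. Two subroutines

The first subroutine removes the dependence on $D$. Recall that $(\mathbb C^D)^{\otimes M}$ splits into Schur–Weyl sectors labelled by Young diagrams.

**Lemma 1.** *Let $M$ systems be supported on an unknown $d$-dimensional subspace $\mathcal H\subseteq\mathbb C^D$, and let $h:\mathcal H\to\mathbb C^d$ be a Haar-random unitary. The averages over $h$ of the following operations can be implemented by circuits that do not depend on $\mathcal H$.*

*(a) Apply $h^{\otimes M}$.*

*(b) Apply $h^{\otimes M}$, then a given channel $\mathcal P$ from these systems and a side register to $\mathbb C^d$, and then $h^{-1}$. Here the $M$ systems must be supported on diagrams with exactly $d$ rows.*

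*Apart from $\mathcal P$, the circuits use $O(M\log M\log D)+\mathrm{poly}(M,d)$ gates and are exact up to gate compilation.*

Part (a) is the random dimension reduction of [6, 7]. Part (b) adapts the compressed oracle of Grinko and Yoshida [8], which has a precursor in [9], to an unknown subspace. Appendix A proves both parts.

The row condition is cheap to arrange. Take

$$M_0=\lceil4d/\gamma\rceil\,\lceil\log_2(1/\epsilon)\rceil$$

output samples with labels drawn from $p$, and measure their Young diagram. The outcome is distributed as the Robinson–Schensted shape of a random word whose letter probabilities are the eigenvalues of $\bar\rho$ [10]. This shape has $d$ rows if the word contains the subsequence $d,d-1,\dots,1$. The mean waiting time for that subsequence is $\mathrm{Tr}\,\bar\rho^{-1}\le2d/\gamma$. Markov's inequality on each block of $\lceil4d/\gamma\rceil$ letters shows that we obtain $d$ rows with probability at least $1-\epsilon$. Appending further systems in $\mathcal H_{\rm out}$ only adds boxes, so the condition persists.

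The second subroutine is the familiar description of a Poisson mixture of number states as a coherent state with random phase.

**Lemma 2.** *From a Poisson number of copies of a pure state $\phi\in\mathbb C^b$, with mean $T\nu$, one can produce vectors $\sqrt\nu\,e^{i\theta}\phi+G_t$ for $t=1,\dots,T$. The phase $\theta$ is uniform and common to all $t$, and the $G_t$ are independent standard Gaussians.*

**Proof.** On $M$ copies, use the measurement with density $\pi^{-b}e^{-\|y\|^2}(yy^\dagger)^{\otimes M}/M!$. With $\nu'=T\nu$, the outcome has density

$$\pi^{-b}e^{-\|y\|^2-\nu'}\sum_M\frac{(\nu'|\langle y|\phi\rangle|^2)^M}{M!^2}=\int_0^{2\pi}\frac{d\theta}{2\pi}\,\pi^{-b}e^{-\|y-\sqrt{\nu'}e^{i\theta}\phi\|^2}.$$

Adjoin $T-1$ fresh standard Gaussians to $y$, and apply an orthogonal $T\times T$ matrix whose first column has all entries $T^{-1/2}$. ∎

In the occupation-number basis, this measurement is heterodyne detection of $b$ modes with at most $M$ quanta each. It can therefore be implemented to inverse-polynomial accuracy with polynomially many gates.

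## III. The algorithm (pure samples)

Let $L=\lceil C\log(1/(\gamma\epsilon))\rceil$. The batch size $n$ and the number of batches $T$ are fixed below.

**(i) Select.** Measure input samples to choose labels $k_1,\dots,k_m$, weights $w_i>0$ and noise levels $s_i\in(0,1]$, as in Proposition 3.

**(ii) Collect.** For each $i$, request a Poisson number of copies of $\phi_{k_i}$ with mean $Tnw_i/s_i$. Independently do the same for $U\phi_{k_i}$. Also prepare the $M_0$ output samples of Sec. II C, and abort if their diagram has fewer than $d$ rows.

**(iii) Estimate.** Move the input samples and the new state to $\mathbb C^d$ by Lemma 1(a). Move all output samples to $\mathbb C^d$, in an independent frame, by the first stage of Lemma 1(b). Read out $T$ batches by Lemma 2 and toss a fair coin. On heads, let $\hat U$ be the estimate from Proposition 4. On tails, run that estimator with inputs and outputs exchanged, and let $\hat U$ be the inverse of its result.

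**(iv) Return.** Apply $\hat U$ to the new state, and complete Lemma 1(b) to place the result in $\mathcal H_{\rm out}$.

Two differences from [1] should be noted.

- The samples are consumed, and the algorithm learns about their mutual overlaps. It is therefore not blind in the sense of [1].
- We use the promise that the new state lies in $\mathcal H_{\rm in}$, as does (1). The circuit of [1] can also test this promise.

### A. How it works: a stable linear system

We describe the estimation problem in a form that also covers mixed samples. Let $\Phi_1,\dots,\Phi_m$ be $d\times r$ matrices with $r\le d$. A *batch* consists of the matrices

$$A_i=\Phi_i+\sqrt{s_i/n}\;G_i,\qquad B_i=U\Phi_iW_i^\dagger+\sqrt{s_i/n}\;G_i' .\tag{7}$$

Here $\Phi_i$, $U\in\mathrm U(d)$ and $W_i\in\mathrm U(r)$ are unknown and common to all batches. The standard Gaussians $G_i,G_i'$ are drawn afresh in each batch. Conditional on the frames and phases, step (iii) produces exactly such data after rescaling, with $r=1$ and $\Phi_i=\sqrt{w_i}\,\phi_{k_i}$ up to phases and a common rotation.

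Without noise, $(X,Z_i)=(U,W_i)$ solves the linear equations $XA_i=B_iZ_i$ and $B_i^\dagger X=Z_iA_i^\dagger$. To quantify their stability, fix $\omega\in(0,1]$. For a tuple $\mathbf x=(X,Z_1,\dots,Z_m)$ put

$$\|\mathbf x\|^2=\|X\|_2^2+\omega\sum_is_i\|Z_i\|_2^2 .$$

For Hermitian tuples put

$$Q(\mathbf x)=\sum_i\|X\Phi_i-\Phi_iZ_i\|_2^2,\qquad F(X)=\min_{Z_1,\dots,Z_m}Q(\mathbf x).$$

Call the family *$(g,\omega)$-stable* if $Q(\mathbf x)\ge g\|\mathbf x\|^2$ whenever $\mathrm{Tr}X=0$. Stability and $\kappa(F)$ are unchanged by a common unitary on the left of the $\Phi_i$ and by separate unitaries on the right.

**Proposition 3.** *Step (i) can be carried out with $O(dL^3/\gamma)$ input samples, in time polynomial in this number apart from Lemma 1. Except with probability $O(\epsilon)$, its output satisfies*

$$m\le2L/\gamma,\qquad\sum_iw_i/s_i\le3,\qquad\sum_is_i\le6dL^2 ,$$

*and the family $\Phi_i=\sqrt{w_i}\,\phi_{k_i}$ is $(\gamma/1200,\,L^{-2})$-stable with $\kappa(F)\le1200\kappa$.*

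This step removes all dependence on $K$. It is proved in Appendix B.

**Proposition 4.** *Suppose the family is $(g,\omega)$-stable, and let*

$$n=\frac Cg\Big(r\sum_is_i+\frac{d+\log(m/\epsilon)}\omega\Big).$$

*For any integer $J\ge1$, from $T=1+\lceil\log_2(ng)\rceil+J$ batches one can compute in polynomial time a unitary $\hat U$ with the following property. For a suitable random phase $\alpha$, the operator $\Delta=e^{i\alpha}U^\dagger\hat U-I$ satisfies*

$$\|\mathbb E\,\Delta^\dagger\Delta\|_\infty\le4\epsilon+\frac C{nJ}\Big(\kappa(F)+\frac1{dg}\Big).$$

This is proved in Appendix C. The operator norm makes it a bound on every input state, which an average-fidelity estimate would not give.

### B. Runtime and error analysis

**Theorem 5.** *For pure samples, error $\epsilon$ can be achieved with*

$$N=O\Big(\frac\kappa\epsilon+\frac d\gamma\log^4\frac1{\gamma\epsilon}\Big)\tag{8}$$

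*copies and $O(N\log N\log D)+\mathrm{poly}(N)$ gates, including classical computation.*

**Proof.** Condition on the success of step (i) and of the row test. Identify $\mathcal H_{\rm out}$ with $\mathcal H_{\rm in}$ through $U$, so that the target is the identity channel. By Lemma 1, the algorithm applies the random unitary $h_{\rm out}^{-1}\hat Uh_{\rm in}$, whose distribution does not depend on the new state.

Let $V=I+\Delta$ be this unitary when the coin shows heads, with its phase chosen as in Proposition 4. Propositions 3 and 4 give $n=O(dL^3/\gamma)$ and $\log(ng)=O(L)$. Take $J=\lceil\kappa/(n\epsilon)\rceil$. Since $1/(d\gamma)\le\kappa$, we obtain $\|\mathbb E\Delta^\dagger\Delta\|_\infty=O(\epsilon)$ for all frames and phases, and hence also on average.

The frame and data on the input side are independent of those on the output side and have the same distribution. Thus on tails the applied unitary is distributed as $V^\dagger$, up to a phase. Unitarity gives $\Delta+\Delta^\dagger=-\Delta^\dagger\Delta=-\Delta\Delta^\dagger$, so

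$$\tfrac12(V\rho V^\dagger+V^\dagger\rho V)-\rho=\tfrac12(\Delta\rho\Delta^\dagger+\Delta^\dagger\rho\Delta)-\tfrac12\{\Delta^\dagger\Delta,\rho\}.$$

The average of this map has diamond norm at most $2\|\mathbb E\Delta^\dagger\Delta\|_\infty=O(\epsilon)$. This cancellation of the first-order error is the mixing idea of Campbell and Hastings [11].

By Proposition 3, step (ii) requests on average at most $6nT+M_0=O(\kappa/\epsilon+dL^4/\gamma)$ copies. Abort if a Poisson total exceeds twice the stated bound on its mean. All failure events together have probability $O(\epsilon)$ and are independent of the new state, so they add $O(\epsilon)$ to the error. Rescaling $\epsilon$ proves (8).

Only Lemma 1 acts on $D$-dimensional systems. The remaining operations, compiled to total error $O(\epsilon)$, have size $\mathrm{poly}(N)$. ∎

The leading term of (8) is optimal for every sample set. Let $\mathrm{spr}(X)$ be the difference between the largest and smallest eigenvalues of $X$, and define

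$$S(p)=\mathrm{Tr}\,\bar\rho^{-1},\qquad R(p)=\max_{\mathrm{Tr}X=0}\frac{\mathrm{spr}(X)^2}{F_p(X)} .$$

**Theorem 6.** *Fix any set of pure sample inputs. Suppose an emulator uses at most $N$ output samples and has error at most $\epsilon$ for every $U$. Then there is a distribution $p$ such that*

$$N\ \ge\ \frac{S(p)+R(p)}{144\,\epsilon}\ \ge\ \frac{\kappa(F_p)}{720\,\epsilon}.$$

*This holds even if the emulator knows the sample inputs and both subspaces, and even if the error is measured in trace distance without a reference system.*

The proof is in Appendix D. Together, the two theorems show that the optimal number of copies is $\Theta(\kappa_*/\epsilon)$ for all sufficiently small $\epsilon$, where $\kappa_*=\min_p\kappa(F_p)$. The threshold on $\epsilon$ depends on the sample set, but the constants do not.

We now express the result in the parameters of [1]. Let $P_\perp$ project onto the part of $\mathcal H_{\rm in}$ orthogonal to $\phi_1$, and put $O_k=P_\perp(I-2\rho_k)P_\perp$. Then $\lambda_\perp$ is the largest eigenvalue of $X\mapsto\frac1{K-1}\sum_{k\ge2}O_kXO_k$. For Hermitian $X=P_\perp XP_\perp$ we have $\mathrm{Tr}(XO_kXO_k)=\|X\|_2^2-4f_{\rho_k}(X)$. Therefore

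$$1-\lambda_\perp=\min_{X=P_\perp XP_\perp}\ \frac4{K-1}\sum_{k\ge2}\frac{f_{\rho_k}(X)}{\|X\|_2^2}\ \le\ \frac1{d-1},\tag{9}$$

where the inequality follows by taking $X=P_\perp$.

**Corollary 7.** *The number of copies in (2) suffices for every set of pure samples with $\lambda_\perp<1$. Conversely, for every $d\ge2$ and every value of $1-\lambda_\perp$ in $(0,1/(d-1)]$, some set of $d$ pure samples requires at least $d/(144(1-\lambda_\perp)\epsilon)$ copies.*

**Proof.** Let $p$ give weight $1/2$ to label 1 and equal weights to the other labels. Given Hermitian $X$, subtract a scalar so that $\langle\phi_1|X|\phi_1\rangle=0$, and write $X=X_\perp+X'$ with $X_\perp=P_\perp XP_\perp$. Then

$$\|X'\|_\infty^2=f_{\rho_1}(X),\qquad\|X'\|_2^2=2f_{\rho_1}(X)\le4F_p(X).$$

The first identity gives $f_{\rho_k}(X_\perp)\le2f_{\rho_k}(X)+2f_{\rho_1}(X)$. By (9), $(1-\lambda_\perp)\|X_\perp\|_2^2\le16F_p(X)$. Passing to the traceless part of $X$ only decreases its norm, so $\gamma(F_p)\ge(1-\lambda_\perp)/20$. Theorem 5 with $\kappa=d/\gamma$ now gives (2), because $\log^4(1/\epsilon)=O(1/\epsilon)$. The converse is the first example below. ∎

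For $\epsilon\le\log^{-4}(2/(1-\lambda_\perp))$, the bound (2) is therefore optimal up to a constant. In this range it improves the sharper bound from [1] by a factor of order $\log^2(d/\epsilon)/(d(1-\lambda_\perp))$. For larger $\epsilon$ it is optimal up to the displayed logarithmic factor.

### C. Examples

**States close to a fixed state.** Let $0<\theta\le\pi/2$, $\phi_1=|1\rangle$, and $\phi_k=\cos\frac\theta2|1\rangle+\sin\frac\theta2|k\rangle$ for $k=2,\dots,d$. For $X=P_\perp XP_\perp$ we have $f_{\rho_k}(X)\ge\frac14\sin^2\theta\,(X^2)_{kk}$, with equality at $X=P_\perp$. Hence $1-\lambda_\perp=\sin^2\theta/(d-1)$, which takes every value allowed by (9). For every $p$, $\sum_{k\ge2}\bar\rho_{kk}\le\sin^2\frac\theta2\le\frac12\sin^2\theta$. It follows that

$$S(p)\ge\sum_{k\ge2}\frac1{\bar\rho_{kk}}\ge\frac{2(d-1)^2}{\sin^2\theta}\ge\frac d{1-\lambda_\perp}.$$

Theorem 6 now completes the proof of Corollary 7. For $d=2$ this is the example studied in [1], and the dependence on a small angle improves from $\theta^{-4}$ to the optimal $\theta^{-2}$.

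**A state 2-design.** For uniform $p$ and traceless $X$, $F_p(X)=\|X\|_2^2/(d+1)$. Theorem 5 gives $N=O(d^2/\epsilon+d^2\log^4d)$. The first term is necessary because $S(p)\ge d^2$ always holds. In contrast, taking $X=P_\perp$ in (9) gives $1-\lambda_\perp\le4/(d(d-1))$ for every choice of $\phi_1$.

## IV. Other variations of the algorithm

**Mixed samples.** Our algorithm does not erase the input into a sample state, so it does not need a pure one.

**Theorem 8.** *For arbitrary samples with $\gamma(F_p)\ge\gamma>0$, error $\epsilon$ can be achieved with*

$$N=O\Big(\frac\kappa\epsilon+\frac{Kd}\gamma\log^2\frac{Kd}\epsilon\Big)$$

*copies and $O(N\log N\log D)+\mathrm{poly}(N)$ gates.*

**Proof.** Omit step (i). Put $\zeta=\gamma/(4K)$ and $\tau_k=p_k\rho_k+\zeta I$. By (6), $\sum_k\mathrm{Tr}\,\tau_k\le3/2$. On each side, request a Poisson number of samples of label $k$ with mean $Tn\,\mathrm{Tr}\,\tau_k$. After moving them to $\mathbb C^d$, depolarize each copy so that $\rho_k$ becomes $\tau_k/\mathrm{Tr}\,\tau_k$.

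The random purification channel of Tang, Wright and Zhandry [12] efficiently maps $M$ copies of a state $\sigma$ to $M$ copies of the pure state with coefficient matrix $\sqrt\sigma\,W$, for a single Haar-random $W$. Apply it separately for each label and side, and then apply Lemma 2. The data have the form (7) with $m=K$, $r=d$, $s_k=1$ and $\Phi_k=\sqrt{\tau_k}$, up to the unitaries that do not affect stability.

The definition of $f$ gives $f_{\tau+\zeta I}(X)\ge f_\tau(X)-\zeta\|X\|_2^2$. By (3), $F\ge\frac34F_p$.

For a Hermitian tuple, the sum of $X\sqrt{\tau_k}-\sqrt{\tau_k}Z_k$ and its adjoint is $\{X-Z_k,\sqrt{\tau_k}\}$. Hence $Q(\mathbf x)\ge\zeta\sum_k\|X-Z_k\|_2^2$. For traceless $X$ it follows that

$$\|X\|_2^2+\frac1K\sum_k\|Z_k\|_2^2\le3\|X\|_2^2+\frac{2Q(\mathbf x)}{K\zeta}\le\frac{12}\gamma Q(\mathbf x).$$

The family is thus $(\gamma/12,1/K)$-stable. Proposition 4 applies with $n=O(K(d+\log(K/\epsilon))/\gamma)$, and the rest of the proof of Theorem 5 is unchanged. ∎

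**Finding the best distribution.** For pure samples, the distribution that attains $\kappa_*$ need not be supplied. Start from any $p$ with gap at least $\gamma$. By Lemmas 1(a) and 2, $\mathrm{poly}(K,1/\gamma)\log(1/\epsilon)$ input samples determine all the inputs, in a common frame, to trace distance $\gamma/C$ with failure probability $\epsilon$. This determines $F_{p'}$ within a factor of two for every distribution $p'\ge p/2$. Minimizing $\kappa$ over these distributions is a semidefinite program. Its true optimum is at most $2\kappa_*$, as one sees by averaging $p$ with an optimal distribution. The leading term $O(\kappa_*/\epsilon)$ is therefore reached with an extra cost that is only logarithmic in $1/\epsilon$.

## V. Conclusion and future directions

For small error, we have determined the sample complexity of emulation from pure samples up to a universal constant, both for each sample set and in terms of $d$ and $\lambda_\perp$. We have also shown that no pure sample is needed for a cost independent of $D$.

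Three questions remain open. We do not know whether the logarithms in (2) can be removed at constant error. We have not proved that $\kappa$ is optimal for every set of mixed samples. Finally, our additive $\mathrm{poly}(N)$ gate cost can exceed the gate count of [1] when $\log D$ is small, and it would be useful to reach the optimal number of copies with $\widetilde O(N\log D)$ gates.

## References

[1] I. Marvian and S. Lloyd, *Universal quantum emulator*, arXiv:1606.02734.

[2] K. Wada, J. Kato, H. Harada and N. Yamamoto, *State-to-Hamiltonian conversion with a few copies*, arXiv:2509.14791.

[3] A. Bisio, G. Chiribella, G. M. D'Ariano, S. Facchini and P. Perinotti, Phys. Rev. A **81**, 032324 (2010).

[4] S. Yoshida, J. Miyazaki and M. Murao, *Quantum advantage in storage and retrieval of isometry channels*, arXiv:2507.10784.

[5] J. Favre, A. Angrisani and Z. Holmes, *Universal bounds for out-of-distribution unitary learning*, arXiv:2610.03690.

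[6] S. Yoshida, A. Soeda and M. Murao, Quantum **7**, 957 (2023).

[7] A. Lowe and X. Tan, *Random dimension reduction and learning symmetric properties of quantum states*, arXiv:2606.23592.

[8] D. Grinko and S. Yoshida, *Quantum simulation of random unitaries from Clebsch–Gordan transforms*, arXiv:2509.26623.

[9] A. W. Harrow, Ph.D. thesis, MIT (2005), arXiv:quant-ph/0512255.

[10] R. O'Donnell and J. Wright, *Efficient quantum tomography*, STOC 2016.

[11] E. Campbell, Phys. Rev. A **95**, 042306 (2017); M. B. Hastings, Quantum Inf. Comput. **17**, 488 (2017).

[12] E. Tang, J. Wright and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.

[13] D. Bacon, I. L. Chuang and A. W. Harrow, Phys. Rev. Lett. **97**, 170502 (2006).

[14] Q. T. Nguyen, arXiv:2310.01613; D. Grinko, A. Burchardt and M. Ozols, arXiv:2310.02252.

[15] R. Beals, *Quantum computation of Fourier transforms over symmetric groups*, STOC 1997.

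[16] D. A. Spielman and N. Srivastava, SIAM J. Comput. **40**, 1913 (2011).

[17] A. Basu, P. K. Kothari, Y. P. Liu and R. Meka, *Sparsifying sums of positive semidefinite matrices*, arXiv:2508.08169.

[18] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[19] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[20] H. Robbins and S. Monro, Ann. Math. Statist. **22**, 400 (1951).

[21] M. Ozawa, Phys. Rev. Lett. **89**, 057902 (2002); H. Tajima, N. Shiraishi and K. Saito, Phys. Rev. Research **2**, 043374 (2020).

---

# Supplementary Material

## Appendix A: Computing in an unknown subspace (Proof of Lemma 1)

### 1. Preliminaries

We use three known circuits.

*The Schur transform* [13]. The space $(\mathbb C^d)^{\otimes M}$ has a basis $|\lambda,a,t\rangle$, where $\lambda$ is a Young diagram, $a$ is a Gelfand–Tsetlin pattern and $t$ is a standard tableau. The operator $h^{\otimes M}$ acts on the index $a$ by an irreducible representation $q_\lambda(h)$ of dimension $d_\lambda$. If removing the last box of $t$ leaves a tableau $t'$ of shape $\mu$, then

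$$|\lambda,a,t\rangle=\sum_{a',j}C^{\lambda a}_{\mu a',j}\,|\mu,a',t'\rangle|j\rangle\tag{A1}$$

with real Clebsch–Gordan coefficients. The change to this basis costs $\mathrm{poly}(M,d)$ gates.

*The dual Clebsch–Gordan transform* [14, 8]. Controlled on $\lambda$, the isometry

$$|b\rangle|i\rangle\mapsto\sum_{\mu,b'}\sqrt{d_\mu/d_\lambda}\;C^{\lambda b}_{\mu b',i}\,|\mu,b'\rangle\tag{A2}$$

costs $\mathrm{poly}(M,d)$ gates. Here $\mu$ runs over the nonincreasing integer vectors obtained by lowering one of the $d$ entries of $\lambda$ by one.

*Generalized phase estimation* [9]. Prepare a uniform superposition of permutations in an ancilla, apply the controlled permutation to the $M$ systems, and Fourier transform the ancilla [15]. The result is

$$|\lambda,a,t\rangle\mapsto|\lambda,a\rangle\,|\Omega_\lambda\rangle\,|\lambda,t\rangle_{\rm anc},\tag{A3}$$

where $\Omega_\lambda$ is a fixed maximally entangled state of the physical tableau index and a second ancillary one. A controlled permutation costs $O(M\log M)$ controlled swaps of systems in a Beneš network, plus $\mathrm{poly}(M)$ gates on the ancilla.

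The tableau bases in (A1) and (A3) are adapted to the same chain of symmetric groups, so they agree up to phases. These phases can be corrected on a scratch copy of $(\mathbb C^d)^{\otimes M}$. Write $t$ into it with one circuit, read it out with the other, and clear the scratch by reversing both on a fixed tableau.

### 2. The circuit

The circuit acts on the original systems only by controlled permutations. These commute with every tensor-power isometry, so in the analysis we may identify $\mathcal H$ with $\mathbb C^d$.

First consider the ideal operation, with $h$ purified in a register $L^2(\mathrm U(d))$ that starts in the constant function. This register has the orthonormal basis $|\lambda;b,a\rangle=\sqrt{d_\lambda}\,q_\lambda(h)_{ba}$. Applying $h^{\otimes M}$ acts as

$$|\lambda,a,t\rangle\mapsto d_\lambda^{-1/2}\sum_b|\lambda;b,a\rangle\otimes|\lambda,b,t\rangle .\tag{A4}$$

Applying $h^{-1}$ to one qudit sends $|i\rangle$ to $\sum_j\overline{h_{ij}}|j\rangle$. By Schur orthogonality, it acts as

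$$|\lambda;b,a\rangle|i\rangle\mapsto\sum_{\mu,b',a',j}\sqrt{d_\mu/d_\lambda}\;C^{\lambda b}_{\mu b',i}\,C^{\lambda a}_{\mu a',j}\,|\mu;b',a'\rangle|j\rangle .\tag{A5}$$

To implement (A4), apply (A3), copy $\lambda$, and prepare $d_\lambda^{-1/2}\sum_b|b\rangle|b\rangle$. Then apply the inverse Schur transform to the copy of $\lambda$, one copy of $b$, and $t$. The remaining $\lambda$ and $b$, together with the physical index $a$ and $\Omega_\lambda$, represent $|\lambda;b,a\rangle$. Discarding them proves (a).

The uniform superposition over $b$ can be prepared entry by entry. Indeed, Weyl's dimension formula and multilinearity express the number of completions of a partial pattern as an efficiently computable determinant.

For (b), keep these registers and apply $\mathcal P$. Apply (A2) to $b$ and the output qudit of $\mathcal P$. Since $\lambda$ has $d$ nonzero rows, every $\mu$ that occurs is a Young diagram with $M-1$ boxes. Choose a fixed tableau $t_\mu$ for each such diagram. Controlled on $(\lambda,\mu)$, write into an empty tableau register the extension of $t_\mu$ by the box $\lambda/\mu$. Now reverse (A3), which erases the ancillary $\lambda$ and $\Omega_\lambda$.

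By (A1), the $M$ original systems are left in $\sum_{a',j}C^{\lambda a}_{\mu a',j}|\mu,a',t_\mu\rangle|j\rangle$. Together with (A2), this is exactly (A5), with $|\mu;b',a'\rangle$ represented by the orthonormal vectors $|\mu,b'\rangle_{\rm anc}|\mu,a',t_\mu\rangle$. Output the last system and discard the rest. ∎

## Appendix B: Selecting the samples (Proof of Proposition 3)

We use leverage-score sampling [16], in its operator-norm form for summands of high rank (see [17]). The form $F_p$ acts on a space of dimension $d^2-1$, so the generic bound on the sum of the scores is of order $d^2$. Lemma 9 shows that for pure states the sum is $O(d)$.

We need two standard estimates.

- **Matrix Chernoff bound** [18]. Let independent positive semidefinite $b\times b$ matrices each be at most $\beta I$, and let their sum have mean $I$. The sum lies between $I/2$ and $3I/2$ except with probability $2be^{-1/(12\beta)}$.
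- **Gaussian norm bound** [19]. Let $G$ be a standard Gaussian matrix with $d$ rows, and let $\|Y\|_\infty\le1$. Then $\|GY\|_\infty^2\le C(d+\|Y\|_2^2+t)$ except with probability $e^{-t}$.

### 1. The sum of the leverage scores

**Lemma 9.** *For nonzero vectors $v_i\in\mathbb C^d$, put $f_i=f_{v_iv_i^\dagger}$, $F=\sum_if_i$ and $\ell_i=\max_{\mathrm{Tr}X=0}f_i(X)/F(X)$. Suppose $\gamma(F)\ge g>0$. Then $\sum_i\ell_i\le4d$. Moreover, for all traceless Hermitian $X$ and all real $z_i$,*

$$\sum_i\ell_iz_i^2\le\frac{22}g\sum_i\|(X-z_i)v_i\|^2 .$$

**Proof.** We first show that every index set $\mathcal I$ satisfies

$$\sum_{i\in\mathcal I}\ell_i\le4\sigma,\qquad\text{where}\quad\sigma=\mathrm{Tr}\big[\rho_{\mathcal I}(\rho_{\mathcal I}+g)^{-1}\big],\quad\rho_{\mathcal I}=\sum_{i\in\mathcal I}v_iv_i^\dagger .\tag{B1}$$

Let $\Phi$ have the columns $v_i$, $i\in\mathcal I$, followed by the $d$ columns of $\sqrt g\,I$. The projector $P=\Phi^\dagger(\Phi\Phi^\dagger)^{-1}\Phi$ satisfies $\sum_{i\in\mathcal I}P_{ii}=\sigma$. In the Hilbert space of complex matrices with the shape of $\Phi$, consider

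$$\mathcal A=\{Y\Phi:Y\in\mathbb C^{d\times d}\},\qquad\mathcal B=\mathrm{span}\{v_ie_i^{\mathsf T}:i\in\mathcal I\},\qquad\mathcal C=(\mathcal A+\mathcal B)\ominus\mathcal A .$$

The projector $\Pi_{\mathcal A}$ is right multiplication by $P$, so $\mathrm{Tr}\,\Pi_{\mathcal A}\Pi_{\mathcal B}=\sigma$. Thus $\mathrm{Tr}\,\Pi_{\mathcal C}\Pi_{\mathcal B}=|\mathcal I|-\sigma$. Since $\dim\mathcal C\le|\mathcal I|$, we get $\mathrm{Tr}\,\Pi_{\mathcal C}(I-\Pi_{\mathcal B})\le\sigma$.

Let $\Pi_i$ keep only column $i$ and project it orthogonally to $v_i$. Then $\sum_{i\in\mathcal I}\Pi_i\le I-\Pi_{\mathcal B}$. For traceless Hermitian $X$, let $z_i$ be the minimizers in (3), and put $E=X\Phi-\sum_{i\in\mathcal I}z_iv_ie_i^{\mathsf T}$. This matrix lies in $\mathcal A+\mathcal B$, and $\|E\|_2^2\le F(X)+g\|X\|_2^2\le2F(X)$. Hence

$$f_i(X)=\|\Pi_iE\|_2^2\le\|\Pi_i(\Pi_{\mathcal A}+\Pi_{\mathcal C})\Pi_i\|_\infty\|E\|_2^2\le2\big(P_{ii}+\mathrm{Tr}\,\Pi_i\Pi_{\mathcal C}\big)F(X).$$

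Summing the resulting bounds on $\ell_i$ proves (B1), and in particular $\sum_i\ell_i\le4d$.

Now fix $X$ and arbitrary real $z_i$. Let $X$ have eigenvalues $\xi_j$ and eigenvectors $|j\rangle$. Apply (B1) to $\mathcal I_t=\{i:|z_i|>t\}$. In the trace defining $\sigma$, bound the operator by $I$ on eigenvectors with $|\xi_j|>t/2$, and by $\rho_{\mathcal I_t}/g$ on the others. Integrating against $2t\,dt$ gives

$$\sum_i\ell_iz_i^2\le16\|X\|_2^2+\frac4g\sum_{i,j}|\langle j|v_i\rangle|^2\,(z_i^2-4\xi_j^2)_+ .$$

Finally, $z^2-4\xi^2\le\frac43(z-\xi)^2$ and $g\|X\|_2^2\le\sum_i\|(X-z_i)v_i\|^2$. The claim follows because $16+16/3<22$. ∎

### 2. A random pool contains a good family

For each level $j=0,\dots,\lfloor\log_2(1/\gamma)\rfloor$, draw $2^jL$ independent labels from $p$. Index all draws by $i$. A draw $k_i$ at level $j$ receives the weight $u_i=1/(2^jL)$ and the vector $v_i=\sqrt{u_i}\,\phi_{k_i}$. The pool has $m\le2L/\gamma$ elements, with $u_i\ge\gamma/L$ and $\sum_iu_i\le L$.

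For $x\in[0,1]^m$ put

$$Q_x(X,z)=\sum_ix_i\|(X-z_i)v_i\|^2,\qquad\|(X,z)\|_x^2=\|X\|_2^2+\frac1L\sum_ix_iz_i^2,$$

and let $F^x=\min_zQ_x$. Call $x$ *$b$-good* for the vectors $(v_i)$ if

$$\sum_ix_i\le6dL,\qquad\sum_ix_iu_i\le2,\qquad\kappa(F^x)\le b\kappa,$$

and $Q_x(X,z)\ge\frac\gamma b\|(X,z)\|_x^2$ whenever $\mathrm{Tr}X=0$.

We claim that a 68-good point exists, except with probability $\epsilon$. Let $c_k=\max_{\mathrm{Tr}X=0}f_{\rho_k}(X)/F_p(X)$. Then $c_k\le1/\gamma$. Taking $X=|\phi_k\rangle\langle\chi|+|\chi\rangle\langle\phi_k|$ for a unit vector $\chi\perp\phi_k$ shows that $c_k\ge1$. For a draw $i$ at level $j$, set $x_i^\circ=1$ if $2^j\le c_{k_i}<2^{j+1}$, and $x_i^\circ=0$ otherwise.

Each label qualifies at exactly one level. So $F^{x^\circ}$ has mean $F_p$, and each of its independent summands is at most $(2/L)F_p$. Likewise $\sum_ix_i^\circ u_i$ has mean one and summands at most $1/L$. The Chernoff bound and (6) give, except with probability $\epsilon$,

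$$\tfrac12F_p\le F^{x^\circ}\le\tfrac32F_p,\qquad\sum_ix_i^\circ u_i\le2 .$$

Within the retained family, every vector then has leverage score at least $\frac23u_ic_{k_i}\ge\frac2{3L}$. Lemma 9 with $g=\gamma/2$ gives $\sum_ix_i^\circ\le6dL$ and $\sum_ix_i^\circ z_i^2\le66L\,Q_{x^\circ}/\gamma$. Together with $\|X\|_2^2\le2Q_{x^\circ}/\gamma$ and $\kappa(F^{x^\circ})\le2\kappa$, this proves the claim.

### 3. Finding a good family from noisy data

Let $n_0=CdL^2/\gamma$. Using Lemmas 1(a) and 2, obtain $a_i=v_i+G_i/\sqrt{n_0}$ for the whole pool. The random phases and the common rotation do not affect goodness, so we absorb them into the $v_i$. The mean number of copies is $n_0\sum_iu_i=O(dL^3/\gamma)$, and we abort if twice this number is exceeded.

The polytope $\{x\in[0,1]^m:\sum_ix_i\le6dL\}$ has at most $(m+1)^{6dL}$ vertices, all with entries 0 or 1. The Gaussian norm bound, a union bound and convexity give, except with probability $\epsilon$,

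$$\Big\|\sum_ix_iG_iG_i^\dagger\Big\|_\infty=O(dL^2)\ \text{ on the whole polytope},\qquad\max_i\|G_i\|^2=O(d+L).$$

By the triangle inequality, replacing $(v_i)$ with $(a_i)$ changes $\sqrt{Q_x(X,z)}$ by at most

$$\frac1{\sqrt{n_0}}\Big[O\big(\sqrt{d}\,L\big)\|X\|_2+O\big(\sqrt{d+L}\big)\Big(\sum_ix_iz_i^2\Big)^{1/2}\Big]\le\frac12\sqrt{\frac\gamma{300}}\;\|(X,z)\|_x .$$

Suppose $x$ is $b$-good for either family, with $b\le300$. Passing to the other family then reduces $Q_x$, and hence $F^x$, by at most a factor of four. So $x$ is $4b$-good for the other family. In particular, $x^\circ$ is 272-good for $(a_i)$. The algorithm finds any $x$ that is 300-good for the known vectors $(a_i)$, and this $x$ is 1200-good for $(v_i)$.

The search is a semidefinite program. The form $Q_x-\frac\gamma{300}\|\cdot\|_x^2$ is affine in $x$, and $z$ can be eliminated explicitly because $\|a_i\|^2\ge\gamma/(4L)$. The bound on $\kappa(F^x)$ says that some real matrix $\Sigma\ge(F^x)^{-1}$ has $\sum_{ab}\Sigma_{ab}T_aT_b\le300\kappa I$. This is semidefinite by a Schur complement. The slack between 272 and 300 makes inverse-polynomial numerical accuracy sufficient.

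Finally, discard the indices with $x_i=0$ and set $w_i=x_iu_i$ and $s_i=\min(1,Lx_i)$. Then

$$\sum_i\frac{w_i}{s_i}\le\sum_ix_iu_i+\frac1L\sum_iu_i\le3,\qquad\sum_is_i\le6dL^2 .$$

Since $L^{-2}s_i\le x_i/L$, goodness implies the stated stability. ∎

## Appendix C: Estimating the unitary (Proof of Proposition 4)

### 1. The estimator

Batch $t$ defines a complex-linear map on tuples,

$$\partial_t\mathbf x=\tfrac1{\sqrt2}\big(XA_i-B_iZ_i,\ B_i^\dagger X-Z_iA_i^\dagger\big)_{i=1}^m .$$

The domain carries the norm $\|\mathbf x\|$ of Sec. III A, and the target carries the Hilbert–Schmidt norm. Let $\mathbf x_0$ be a lowest eigenvector of $\partial_0^\dagger\partial_0$. Let $P$ be the pseudoinverse of the restriction of $\partial_0$ to $\mathbf x_0^\perp$. Run the Robbins–Monro iteration [20]

$$\mathbf x_t=\mathbf x_{t-1}-\eta_tP\partial_t\mathbf x_{t-1}.$$

Take $\eta_t=1$ for $t\le t_0=\lceil\log_2(ng)\rceil$, and $\eta_{t_0+j}=2/(j+2)$ for $j=1,\dots,J$. The estimate $\hat U$ is a unitary polar factor of the first component of the final iterate.

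For the analysis, substitute $U^\dagger X$, $W_i^\dagger Z_i$ and $U^\dagger B_iW_i$ for $X$, $Z_i$ and $B_i$. This preserves all norms and the law of the noise, so we may assume $U=I$ and $W_i=I$.

### 2. The first batch

Let $\partial=\mathbb E\partial_t$, $\mathbf u=(I,I,\dots,I)$ and $\delta=\sqrt g/20$. Then $\partial\mathbf u=0$. For Hermitian tuples $\mathbf x',\mathbf x''$, the parallelogram law gives

$$\|\partial(\mathbf x'+i\mathbf x'')\|^2=Q(\mathbf x')+Q(\mathbf x'').\tag{C1}$$

By stability, the second smallest singular value of $\partial$ is at least $20\delta$.

Next,

$$n\|(\partial_0-\partial)\mathbf x\|^2\le\Big(\big\|\textstyle\sum_is_iG_iG_i^\dagger\big\|_\infty+\big\|\sum_is_iG_i'G_i'^\dagger\big\|_\infty\Big)\|X\|_2^2+\displaystyle\max_i\big(\|G_i\|_\infty^2+\|G_i'\|_\infty^2\big)\sum_is_i\|Z_i\|_2^2 .$$

By the Gaussian norm bound and the choice of $n$, we have $\|\partial_0-\partial\|_\infty\le\delta$ except with probability $\epsilon$. The exceptional event contributes at most $4\epsilon$ to the claimed bound. From now on, condition on a first batch outside this event. Then $\|P\|_\infty\le1/(19\delta)$.

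Let $\mathbf u_\perp$ be the component of $\mathbf u$ in $\mathbf x_0^\perp$. Since $\mathbf x_0$ is a singular vector,

$$19\delta\|\mathbf u_\perp\|\le\|\partial_0\mathbf u_\perp\|\le\|\partial_0\mathbf u\|\le\delta\|\mathbf u\| .$$

Thus $\mathbf u-\mathbf u_\perp$ is a nonzero multiple of $\mathbf x_0$. Rescaling $\mathbf x_0$ changes $\hat U$ only by a phase, so we take $\mathbf x_0=\mathbf u-\mathbf u_\perp$. All the errors $\mathbf e_t=\mathbf x_t-\mathbf u$ then lie in $\mathbf x_0^\perp$.

### 3. The second moment of the error

Put $\mathbf y_t=\partial_0\mathbf e_t$, so that $\mathbf e_t=P\mathbf y_t$, and let $v_t=\|\mathbb E\,\mathbf y_t\mathbf y_t^\dagger\|_\infty$. With the projector $\Pi=\partial_0P$, the iteration reads

$$\mathbf y_t=(1-\eta_t+\eta_t\Gamma)\mathbf y_{t-1}-\eta_t\Pi\boldsymbol\xi_t,\qquad\Gamma=\Pi(\partial_0-\partial)P,\quad\boldsymbol\xi_t=(\partial_t-\partial)\mathbf x_{t-1}.$$

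Here $\|\Gamma\|_\infty\le1/19$, and $\boldsymbol\xi_t$ has mean zero given the past.

Write $\mathbf x_{t-1}=(X,Z_1,\dots,Z_m)$. The four terms $XG_i$, $G_i'Z_i$, $G_i'^\dagger X$ and $Z_iG_i^\dagger$ in $\boldsymbol\xi_t$ are uncorrelated, by independence and circular symmetry. Therefore $\|\mathbb E\,\boldsymbol\xi_t\boldsymbol\xi_t^\dagger\|_\infty\le\beta/n$, where $\beta$ is the largest operator norm among

$$\mathbb EX^\dagger X,\qquad\mathbb EXX^\dagger,\qquad s_i\,\mathbb EZ_i^\dagger Z_i,\qquad s_i\,\mathbb EZ_iZ_i^\dagger .$$

Every linear functional of $\mathbf e_{t-1}$ of norm one has second moment at most $v_{t-1}/(19\delta)^2$. This applies to the matrix elements of $X-I$ and of $\sqrt{\omega s_i}\,(Z_i-I)$, in any orthonormal basis. Summing over a row or column and using $n\ge d/(\omega\delta^2)$ gives $\beta\le2+2nv_{t-1}/361$. Consequently

$$v_t\le\Big(1-\frac{18}{19}\eta_t\Big)^2v_{t-1}+\eta_t^2\Big(\frac2n+\frac{2v_{t-1}}{361}\Big)\le\Big(1-\frac34\eta_t\Big)v_{t-1}+\frac{2\eta_t^2}n .$$

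Since $\|\mathbf u\|^2=d+\omega r\sum_is_i\le ng$, we have $v_0\le(ng)^2/n$. The first $t_0$ steps therefore give $v_{t_0}\le4/n$. Induction on $j$ then gives $v_{t_0+j}\le16/(n(j+3))$. Write $v\le16/(nJ)$ for the final value.

### 4. Rounding to a unitary

Write the first component of the final iterate as $(1+c)I+E$, where $E=\sum_ac_aH_a$ and $\{H_a\}$ is an $F$-orthonormal basis of traceless Hermitian matrices. The vector $(c_a)$ is a fixed complex-linear function of $\mathbf y$. By (C1), $\sum_a|c_a|^2\le\|\partial P\mathbf y\|^2\le(20/19)^2\|\mathbf y\|^2$ for every $\mathbf y$. The second-moment matrix of $(c_a)$ is thus at most $2vI$, and

$$\mathbb E\,E^\dagger E\le2v\sum_aH_a^2\le2v\,\kappa(F)I .$$

The same bound holds for $\mathbb E\,EE^\dagger$. Also $\mathbb E|c|^2\le v/(d(19\delta)^2)$, so $|c|>1/2$ has probability at most $5v/(dg)$.

Suppose $|c|\le1/2$. Put $E'=E/(1+c)$, and let $V$ be the multiple of $\hat U$ by a phase that is a polar factor of $I+E'$. The Hermitian matrices

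$$\begin{pmatrix}0&I+E'\\I+E'^\dagger&0\end{pmatrix},\qquad\begin{pmatrix}0&V\\V^\dagger&0\end{pmatrix}$$

commute and have joint eigenvalues $\pm(\sigma,1)$ with $\sigma\ge0$. In both cases $|{\pm1}-1|\le2|{\pm\sigma}-1|$. Applying this to the vector $(\psi,\psi)$ gives

$$\|(V-I)\psi\|^2\le4\big(\|E'\psi\|^2+\|E'^\dagger\psi\|^2\big)\le16\big(\|E\psi\|^2+\|E^\dagger\psi\|^2\big).$$

When $|c|>1/2$, use $\|\Delta\|_\infty\le2$. For every unit vector $\psi$ we obtain $\mathbb E\|\Delta\psi\|^2\le64v\,\kappa(F)+20v/(dg)$, which proves the proposition. ∎

## Appendix D: The lower bound (Proof of Theorem 6)

The bound on $R$ is a one-parameter argument of Wigner–Araki–Yanase type [21]. The bound on $S$ combines such inequalities over all pairs of eigenvectors of $\bar\rho$. The last part of the proof shows that these two quantities together control $\kappa$.

### 1. A commutator inequality

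Restrict to unitaries that preserve $\mathcal H_{\rm in}=\mathbb C^d$. We may assume that the output lies in $\mathbb C^d$ and that exactly $N$ output samples are requested. Modify the emulator as follows: draw a Haar-random $W$, apply it to each output sample on receipt, and apply $W^\dagger$ to the final output. The resulting channel is $U\mathcal N(\cdot)U^\dagger$, where $\mathcal N$ does not depend on $U$ and $\frac12\|\mathcal N(\rho)-\rho\|_1\le\epsilon$ for all states $\rho$. By duality,

$$\|\mathcal N^\dagger(Y)-Y\|_\infty\le2\epsilon\|Y\|_\infty\quad\text{for Hermitian }Y.\tag{D1}$$

Purify all measurements and randomness. The collection stage prepares a vector $\Psi_U$ by alternating fixed isometries with $N$ maps $|k\rangle\mapsto|k\rangle\otimes U\phi_k$. An untouched record of each label is kept, so the phases of the vectors $U\phi_k$ may be chosen freely. A fixed isometry $V$ then maps this vector and the new state to the output and an environment.

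Put $\Psi=\Psi_I$, and let $Np_k$ be the expected number of output requests for label $k$ when $U=I$. For a matrix $X$, let $t_j(X)$ be the vector obtained by replacing $\phi_k$ with $(X-\langle\phi_k|X|\phi_k\rangle)\phi_k$ in the $j$th request only. This replacement is orthogonal to $\phi_k$. Comparing two of the vectors at the later request in which they differ shows that $\Psi,t_1(X),\dots,t_N(X)$ are mutually orthogonal. Hence $t(X)=\sum_jt_j(X)$ is orthogonal to $\Psi$, and

$$\|t(X)\|^2\le N\,\mathrm{Tr}(\bar\rho X^\dagger X),\qquad\|t(X)\|^2=NF_p(X)\ \text{ if }X=X^\dagger .$$

For an output observable $O$, put $\tilde O=V^\dagger(O\otimes I)V$. As operators on the new input, $\langle\Psi_U|\tilde O|\Psi_U\rangle=\mathcal N^\dagger(U^\dagger OU)$. Differentiate along $U=e^{isX}$ at $s=0$, with the phases chosen so that $\dot\Psi=it(X)$. Extending complex-linearly in $X$ gives

$$\langle\Psi|\tilde O|t(X)\rangle-\langle t(X^\dagger)|\tilde O|\Psi\rangle=\mathcal N^\dagger([O,X]).$$

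Take orthonormal vectors $\psi,\chi$ and $O=|\psi\rangle\langle\psi|$. In the first term we may replace $\tilde O$ with $\tilde O-I$. The Cauchy–Schwarz inequality then gives

$$\big|\langle\psi|\mathcal N^\dagger([O,X])|\chi\rangle\big|\le\sqrt{a_{\chi\psi}}\,\|t(X)\|+\sqrt{b_{\chi\psi}}\,\|t(X^\dagger)\|,\tag{D2}$$

where

$$a_{\chi\psi}=\|(I\otimes\langle\chi|)(I-\tilde O)(\Psi\otimes\psi)\|^2,\qquad b_{\chi\psi}=\|\tilde O(\Psi\otimes\chi)\|^2 .$$

Since $0\le\tilde O\le I$, for vectors from a common orthonormal basis we have

$$\sum_{\chi\ne\psi}a_{\chi\psi}\le1-\langle\psi|\mathcal N(|\psi\rangle\langle\psi|)|\psi\rangle\le\epsilon,\qquad\sum_{\psi\ne\chi}b_{\chi\psi}\le\sum_{\psi\ne\chi}\langle\psi|\mathcal N(|\chi\rangle\langle\chi|)|\psi\rangle\le\epsilon .\tag{D3}$$

### 2. Bounds on $R$ and $S$

Let $X$ be Hermitian with extreme eigenvectors $e_\pm$, and take $\psi,\chi=(e_+\pm e_-)/\sqrt2$. Then $[O,X]=\frac12\mathrm{spr}(X)(|\psi\rangle\langle\chi|-|\chi\rangle\langle\psi|)$. Since $1-2\epsilon\ge1/2$, equations (D1)–(D3) give $\frac14\mathrm{spr}(X)\le2\sqrt{\epsilon NF_p(X)}$. Thus

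$$R(p)\le64N\epsilon .$$

In particular, $F_p$ and $\bar\rho$ are positive definite.

Next write $\bar\rho=\sum_iq_i|i\rangle\langle i|$. For $i\ne j$, take $\psi=|j\rangle$, $\chi=|i\rangle$ and $X=|j\rangle\langle i|$, so that $[O,X]=X$. The Hermitian and anti-Hermitian parts of $X$ have norm $1/2$. Hence (D1) and (D2) give

$$\tfrac12\le\sqrt{Nq_ia_{ij}}+\sqrt{Nq_jb_{ij}} .$$

Square this inequality, divide by $q_iq_j$, and sum over $i\ne j$. By (D3),

$$\frac14\sum_{i\ne j}\frac1{q_iq_j}\le2N\sum_{i\ne j}\Big(\frac{a_{ij}}{q_j}+\frac{b_{ij}}{q_i}\Big)\le4N\epsilon\,S .$$

The sum on the left is at least $S(S-1/q_{\min})$. Evaluating the ratio defining $R$ on a lowest rank-one eigenprojector of $\bar\rho$ gives $1/q_{\min}\le R$. Therefore $S\le80N\epsilon$, and $S+R\le144N\epsilon$.

### 3. Comparison with $\kappa$

It remains to prove $\kappa(F_p)\le5(S+R)$. Let $\Phi$ have the columns $\sqrt{p_k}\,\phi_k$, and write $\Phi=\sqrt{\bar\rho}\,W$ with $WW^\dagger=I$. For traceless Hermitian $X$, let $D_X$ be the diagonal matrix with entries $\langle\phi_k|X|\phi_k\rangle$, and put $Y_X=X-WD_XW^\dagger$.

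The matrix $E=X\Phi-\Phi D_X$ has $\|E\|_2^2=F_p(X)$, and $EW^\dagger+WE^\dagger=\{Y_X,\sqrt{\bar\rho}\}$. It follows that

$$2\|\sqrt{\bar\rho}\,Y_X\|_2^2\le\|\{Y_X,\sqrt{\bar\rho}\}\|_2^2\le4F_p(X).$$

For a unit vector $\psi$ we therefore have $|\langle i|Y_X|\psi\rangle|^2\le2F_p(X)/q_i$.

Let $\{H_a\}$ be $F_p$-orthonormal. A real linear functional $\varphi$ with $\varphi(X)^2\le cF_p(X)$ satisfies $\sum_a\varphi(H_a)^2\le c$. Applying this to the real and imaginary parts of $\langle i|Y_X|\psi\rangle$ gives

$$\sum_a\|Y_{H_a}\psi\|^2\le4S .$$

For traceless $X$ we also have $\langle\phi_k|X|\phi_k\rangle^2\le\mathrm{spr}(X)^2\le R\,F_p(X)$. Hence $\sum_aD_{H_a}^2\le R\,I$, and

$$\sum_a\|WD_{H_a}W^\dagger\psi\|^2\le R .$$

The triangle inequality now gives $\sum_a\|H_a\psi\|^2\le(2\sqrt S+\sqrt R)^2\le5(S+R)$. Maximizing over $\psi$ completes the proof. ∎
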